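# Memory of asymmetric numeral systems: how long the encoder remembers its initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymmetric numeral system (ANS) encoder carries a state from symbol to symbol, and the evolution of this state is usually described as chaotic. We ask how long the state depends on its initial value. Let $T$ be the number of i.i.d. symbols after which the encoders started from all $l$ states have merged, and let $\Delta H$ be the compression loss in bits per symbol.

We find the asymptotic law of $T$ for periodic tables. Here a fixed pattern of odd length, with symbol counts coprime to that length, is repeated more and more times, and the source has the frequencies of the pattern. Then $T$ is of order $l^2$, and $\Delta H\cdot T$ has a limit law that depends on the pattern through one number. If the rounding error of the pattern has mean zero, this law is a rescaled square of Kolmogorov's distribution, and $\Delta H\cdot ET\to\ln 2/12$.

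For arbitrary tables with $\Delta H\to0$, and a fixed source with some $\log_2p_s$ irrational, we prove $\Delta H\cdot ET\ge0.0143-o(1)$.

## 1 Introduction

A Huffman encoder has no memory: changing one input symbol changes one codeword. ANS [1] gets closer to the entropy by keeping fractions of bits in a state $x\in\{l,\dots,2l-1\}$, so a change of the input can affect everything that follows. Symbol $s$ shifts $\lg x$ by about $\lg(1/p_s)$ modulo 1, where $\lg=\log_2$. Duda lists the errors of this shift as one of three sources of chaos, and proposes to use the chaos for encryption. Duda and Niemiec [2] encoded one message from two initial states, with keyed tables, and detected no dependence between the outputs.

However, the same errors can bring two encoders together, and once their states agree they emit the same bits forever. So how long is the memory of ANS, and how is it related to the compression it buys?

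Let $T$ be the first time at which the state no longer depends on the initial state. Our main result concerns the following tables.

**Condition (P).** The source is i.i.d. with $p_s=m_s/m$, where $\gcd(2m_s,m)=1$ for every $s$. The table repeats $l/m$ times a fixed pattern containing $m_s$ copies of each symbol $s$, in any order.

Every distribution with an odd prime denominator qualifies. For these sources the condition covers the uABS, rANS and precisely initialized tables of [1], with single-bit renormalization and $m\mid l$. A number $\beta\in[0,1)$, defined in Section 3.1, measures the bias of the rounding error of the pattern. We call the pattern *balanced* if $\beta=0$. With $\varphi(z)=(2^z+2^{1-z})/3$, the results are:

| tables | asymptotic value of $\Delta H\cdot ET$ |
|---|---|
| arbitrary, with $\Delta H\to0$ and some $\lg p_s$ irrational | at least $0.01438\ldots$ |
| (P), $l\to\infty$ | $\frac{\ln2}{2}\int_0^1\frac{z(1-z)}{1-\beta\varphi(z)}\,dz$ |
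| (P) and balanced, $l\to\infty$ | $\ln2/12=0.05776\ldots$ |

The last constant depends neither on the alphabet nor on the source. Under (P) we also obtain the limit law of $T$, and that of the merging time of two given encoders.

Earlier theory of ANS concerns mostly its redundancy [3, 4, 5] and the irreducibility of its state chain [6]. Self-synchronization of *decoders*, a different phenomenon, has been exploited experimentally [7]. We know of no earlier asymptotic result on the merging time of encoders.

The law we obtain for $\beta=0$ is the complete coalescence time of Brownian motions on a circle, found by Cox [8]. Norris and Turner [9] obtain these motions from small disturbances placed at independent uniform positions. ANS has no such randomness, since each symbol gives one fixed map. The main work is therefore to show that the deterministic rounding errors of two trajectories, driven by the same symbols, become independent.

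Section 2 treats arbitrary tables. Section 3 treats one trajectory and two close trajectories under (P). Section 4 treats distant trajectories and derives the limit law.

## 2 Basic concepts and arbitrary tables

### 2.1 Basic concepts

The alphabet is $\{0,\dots,n-1\}$ with $n\ge2$, and all $p_s>0$. A *table* assigns a symbol $\bar s(x)$ to each $x\in I=\{l,\dots,2l-1\}$, using symbol $s$ exactly $l_s\ge1$ times. For $l\le x\le2l$ put
$$x_s=l_s+\#\{l\le z<x:\bar s(z)=s\},\qquad\text{so that}\quad\sum_sx_s=x .$$
To encode $s$ from $x$, the encoder emits the $k$ lowest bits of $x$, where $l_s\le\lfloor x/2^k\rfloor<2l_s$. It then moves to the state $x'=F_sx$ determined by $\bar s(x')=s$ and $x'_s=\lfloor x/2^k\rfloor$.

For a word $w$, the map $F_w$ applies its letters in order, and $p(w)$ is its probability. The *type* of $w$ is its vector of letter counts. For i.i.d. symbols $s_1,s_2,\dots$ define
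$$T=\min\{t:F_{s_1\dots s_t}\text{ is constant on }I\}.$$
Let $T(x,x')$ be the first time at which the encoders started from $x$ and $x'$ agree. The loss $\Delta H$ is the asymptotic mean number of emitted bits per symbol, minus the entropy.

### 2.2 The dual automaton

We will replace the encoder by a more convenient automaton with the same $T$ in distribution. Define
$$G_sa=2^ka_s,\qquad\text{with $k\ge0$ chosen so that }G_sa\in I .$$
This is the range register of an arithmetic coder which splits a range $a$ into parts $a_s$.

Lift both automata to $\Lambda=\{2^ja:j\in\mathbb Z,\ a\in I\}$ by
$$\hat F_s(2^jx)=2^{j+k}F_sx,\qquad\hat G_s(2^ja)=2^ja_s,$$
where $k$ is now the number of emitted bits. Both maps are nondecreasing and commute with doubling, and $\sum_s\hat G_sX=X$.

We claim that $\hat F_sX\ge A$ if and only if $X\ge\hat G_sA$. After rescaling, assume $x'=\hat F_sX\in I$, so that $l_s\le X<2l_s$ and $x'_s=\lfloor X\rfloor$. For $A\in I$ we have $x'\ge A\iff x'_s\ge A_s$, because $\bar s(x')=s$. For $A<l$ both claimed inequalities hold, and for $A\ge2l$ both fail. Iterating, with $w^*$ the reversed word,
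$$\hat F_wX\ge A\iff X\ge\hat G_{w^*}A.\tag{1}$$
This is an instance of Siegmund's duality [10].

By (1), $\hat F_w$ increases between $X\in\Lambda$ and its predecessor exactly when $X$ lies in the image of $\hat G_{w^*}$. So $F_w$ and $G_{w^*}$ take equally many values. Since $p(w)=p(w^*)$, **the time $T$ has the same law for $G$ as for $F$.** We call trajectories of $G$ *particles*. The *position* of a state $a$ is $y(a)=\lg(a/l)\in[0,1)$, regarded as a point of the circle.

The number of bits emitted on $w$ is within 1 of $\lg(\hat F_wx/x)$. For $A=\hat F_wx$, relation (1) gives $\hat G_{w^*}A\le x<2\hat G_{w^*}A$. Moreover $\lg(A/\hat G_{w^*}A)$ varies by at most 1 over $A\in\Lambda$. So the rate can be computed along any particle. For any stationary law $g$ of a particle,
$$\Delta H=\sum_ag(a)\sum_sp_s\lg\frac{p_s}{q_s(a)},\qquad q_s(a)=\frac{a_s}a.\tag{2}$$

### 2.3 Example

Take the four-state table of [1], namely $0100$ with $p=(3/4,1/4)$. Then $G_0$ sends $4,5,6,7$ to $6,4,4,5$, and $G_1$ sends every state to $4$. Hence $g(4)=4/7$ and $g(6)=3/7$. Formula (2) gives
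$$\Delta H=\tfrac37\left(\tfrac34\lg\tfrac98+\tfrac14\lg\tfrac34\right)\approx0.0102,$$
in agreement with [1]. Here $T$ is the time of the first symbol 1, so $\Delta H\cdot ET\approx0.041$.

### 2.4 Lower bound for the memory

Fix a source with some $\lg p_s$ irrational. Then $\Delta H>0$, since no finite set of positions is invariant under an irrational rotation. Consider tables with $\Delta H\to0$.

Draw $a$ from $g$ and an independent word $w$ of length $t$, and put $Z=\lg\frac{\hat G_wa}{a\,p(w)}$. Then $E2^Z=1$ and $EZ=-t\Delta H$. Hence
$$t\Delta H=E\,\chi(Z),\qquad\chi(z)=\frac{2^z-1}{\ln2}-z\ge0 .$$
Also $Z\equiv y(G_wa)-y(a)-\lg p(w)\pmod1$.

For $t=1$ we get $Z\to0$ in probability. So every limit law of $y(a)$ is stationary for the random rotation by $\lg p_s$. Its nonzero Fourier modes vanish, and it is uniform.

If $G_w$ is constant, then $Z$ equals a constant minus $y(a)$ modulo 1. Uniformly over such $w$,
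$$E[\chi(Z)\mid w]\ge\kappa-o(1),\qquad\kappa=\int_0^1\min_{j\in\mathbb Z}\chi(z+j)\,dz=\lg\frac1{\ln2}-\frac12 .$$
The integral is evaluated on $[\lg\ln2,\ 1+\lg\ln2]$, at whose ends $\chi$ takes equal values. Thus $\Pr(T\le t)\le t\Delta H/(\kappa-o(1))$ for all $t$. Summing $\Pr(T>t)$ gives:

**Theorem 1.** *For a fixed i.i.d. source with some $\lg p_s$ irrational, and any sequence of tables with $\Delta H\to0$,*
$$\liminf\ \Delta H\cdot ET\ge\kappa/2=0.01438\ldots$$

## 3 Periodic tables: single particles and close pairs

From now on (P) holds and $l$ is large. The constants $c,C>0$ depend only on the pattern and on their subscripts, unless stated otherwise, and may change from line to line. All estimates are uniform in the starting states. Put $L=\ln l$.

An *averaged law* $\mu$ is the law of a particle, or of a pair of particles, at a uniformly random time in $\{0,\dots,N-1\}$, where $N\ge l^2/L^6$. Advancing it by $k$ steps changes it by at most $k/N$ in total variation.

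### 3.1 Analysis of a single step

The rounding error $\varepsilon_s(a)=a_s-p_sa$ depends only on $a\bmod m$ and lies in $\frac1m\mathbb Z$. Its coordinates sum to zero. By (P), the vector $\varepsilon(a)$ vanishes only when $m\mid a$. Use the norm $|u|^2=\sum_su_s^2/p_s$ and its inner product, and define
$$V=\frac1m\sum_{r\bmod m}|\varepsilon(r)|^2,\qquad\beta=\frac1V\Big|\frac1m\sum_{r\bmod m}\varepsilon(r)\Big|^2<1 .$$
Write $e(a)=2^{-y(a)}\varepsilon(a)$. Then
$$q_s(a)=p_s+e_s(a)/l,\qquad y(G_sa)\equiv y(a)+\lg p_s+O(1/l).\tag{3}$$
So the type of a word of length at most $k$ fixes the displacement up to $O(k/l)$. Consequently, **within $k$ steps a state reaches, and is reached from, only $O(k^{n+1})$ states.**

Lift a pair of states $a,b$ to points $X\le X'\le2X$ of $\Lambda$. Its *gap* is $D=\lg(X'/X)\in[0,1]$, and we also write $R=X'/X-1$, so $R\le D$. The particles have merged when $D\in\{0,1\}$. By (3), the increment $\delta D$ in one step is $O(1/l)$, and
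$$E\,\delta D=\frac{|e(a)|^2-|e(b)|^2}{2l^2\ln2}+O(l^{-3}),\qquad E(\delta D)^2=\frac{|e(a)-e(b)|^2}{l^2\ln^22}+O(l^{-3}).\tag{4}$$

Call a time *loud* if $|e(a)-e(b)|\ge c_0$. We fix small constants $c_0\le\frac14\max|\varepsilon|$ and $\rho_0$, and show that a close pair cannot avoid loud times for long.

Normalize so that $X=a$. Then $X'$ is an integer. The vectors $(\hat G_sX-p_sX)_s$ and $(\hat G_sX'-p_sX')_s$ are bounded and lie in $\frac1m\mathbb Z^n$. If they differ and $R\le2\rho_0$, the time is loud. If they agree, the step multiplies $X'-X$ by exactly $p_s$, and multiplies $R$ by $1+O(1/l)$. Differences of points of $\Lambda$ are dyadic rationals, so $t$ agreements in a row force $m^t\mid X'-X$. This proves:

**Fact 1.** *If $0<R\le\rho_0$, then along every word a loud time occurs within $\log_m(2lR)$ steps, and until then $R$ at most doubles.*

In the same way, a single particle reaches a state with $e\ne0$ within $\log_m(2l)$ steps.

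At a loud time some symbol lowers $l\ln(X'/X)$ by at least $c$, because the coordinates of $e(b)-e(a)$ sum to zero. Steps of agreement change this quantity by $O(1/l)$. Choosing such a symbol at each loud time gives:

**Fact 2.** *For fixed $K\ge2$ and large $l$, a pair with $R\le K/l$ is merged by some word of length at most $CK\ln K$.*

### 3.2 Residues as digits

We next show that a law of nearly maximal entropy has nearly uniform residues. The first step follows Terras's treatment of the Collatz map [11].

Partition $I$ into $B$ intervals, called *cells*, and fix a word of length $j$. Each prefix of the word maps $I$ monotonically into at most one octave of $\Lambda$. So $I$ splits into $O(Bj)$ intervals, called *pieces*, on each of which the visited cells and the numbers $k_t$ of doublings are constant.

If two particles from one piece have equal residues mod $m$ at time $t$, their difference is multiplied by $2^{k_t}m_s/m$. By (P), we obtain:

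**Fact 3.** *Two particles from one piece have equal residues mod $m$ at $i$ consecutive times if and only if they are congruent mod $m^i$ at the first of these times.*

Now let $z$ be a random state ($d=1$) or pair ($d=2$), independent of later symbols. Suppose its entropy, in nats, is at least $dL-\Gamma$. Fix $i$ and put $h=\lceil(\log_ml)/i\rceil$.

Given a word of length $ih$, Fact 3 shows that $z$ is determined by its pieces and by the residues mod $m^i$ at times $0,i,\dots,(h-1)i$. The word and the pieces also determine all visited cells. Hence
$$dL-\Gamma\le C_{i,B}\ln L+\sum_{t<h}H(z_{it}\bmod m^i\mid\text{cells of }z_{it}).$$
Conditional entropy is concave in the joint law. So for the law of $z_{it}$, with $t$ uniform in $\{0,\dots,h-1\}$,
$$H(\text{residues mod }m^i\mid\text{cells})\ge di\ln m-C_{i,B}\frac{\Gamma+\ln L}{L}.\tag{5}$$

### 3.3 A spreading inequality

To use (5) we must show that averaged laws are spread out. The idea is that a heavy atom cannot be sent to different places by two words of the same type.

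For a law $\nu$ on $I$ define a function on the circle,
$$U_\nu(z)=\sum_b\nu(b)\left(\{z-y(b)\}-\tfrac12\right),$$
where the braces denote the fractional part. Its squared $L^2$ norm is $\frac1{12}-\frac12E[D(1-D)]$, where $D$ is the gap of two independent samples from $\nu$. So by (4), for a random word $w$ of length $k$,
$$E\|U_{G_w\nu}\|^2=\|U_\nu\|^2+O(k/l^2).$$

Let $\mu$ be an averaged law of a pair $(a,b)$, and let $\mu_a$ be the conditional law of $b$. Put $\Phi(\mu)=\sum_a\mu(a)\|U_{\mu_a}\|^2$. Then $\frac1{12}-\Phi(\mu)$ is the least mean square error in predicting the bounded function $U_{\delta_b}$ from $a$. Hence $\Phi$ is Lipschitz in total variation.

Let $\mu'$ be $\mu$ advanced by $k$ steps. The conditional mean of $U_{G_w\mu_a}$ given $G_wa=a'$ is $U_{\mu'_{a'}}$. Therefore
$$E\big\|U_{G_w\mu_a}-U_{\mu'_{G_wa}}\big\|^2=\Phi(\mu)-\Phi(\mu')+O(k/l^2)\le CkL^6/l^2 .$$
Fix two words $w,w'$ of length $k$ and of the same type. Each has probability at least $c^k$, so the triangle inequality gives
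$$\sum_{a:\,G_wa=G_{w'}a}\mu(a)\,\|U_{G_w\mu_a}-U_{G_{w'}\mu_a}\|^2\le C_kL^6/l^2 .$$

Up to an additive constant $O(k/l)$, the function inside the norm is $\sum_b\pm\mu_a(b)1_{J_b}$. Here $J_b$ is the short arc between the positions of $G_wb$ and $G_{w'}b$, and the sign is its orientation.

Overlapping arcs have the same sign. Otherwise some lifts would satisfy $\hat G_wX\le z<\hat G_{w'}X$ and $\hat G_{w'}Y\le z<\hat G_wY$, and monotonicity would give both $X<Y$ and $Y<X$. So all cross terms in the squared norm of the sum are nonnegative. A nonempty arc has length at least $c/l$, and we arrive at
$$\sum_{\substack{G_wa=G_{w'}a\\G_wb\ne G_{w'}b}}\mu(a,b)\,\mu_a(b)\le C_k\frac{L^6}l.\tag{6}$$
The same proof with no conditioning gives, for an averaged law of one particle,
$$\sum_{G_wb\ne G_{w'}b}\mu(b)^2\le C_k\frac{L^6}l.\tag{7}$$

### 3.4 Probability distribution of a single particle

Call $a$ *flat* if $G_sG_ta=G_tG_sa$ for all symbols $s,t$. Inequality (7) controls the other states, so we first show that they are visited often.

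At a flat state the lifted maps also commute, by (3). Summing $\hat G_t\hat G_sa=\hat G_s\hat G_ta$ over $t$ gives
$$e(a)=\sum_tq_t(a)\,e(G_ta).$$
So $e$ has drift $O(1/l)$ at flat states. Telescoping $|e(a_t)|^2$ over $h\le l$ steps yields
$$E\sum_{t<h}|e(a_{t+1})-e(a_t)|^2\le C+C\,E\,\#\{t<h:a_t\text{ is not flat}\}.$$

Each block of $CL$ steps contributes at least $c$ to the left side. Indeed, the particle first reaches a state with $e\ne0$. With probability $p_0^m$ the next $m$ symbols are all 0. As $\lg p_0$ is irrational, the $m+1$ positions visited are separated by at least $c$. Two of these states have the same residue. If this residue is nonzero, their values of $e$ differ by at least $c$. If it is zero, $e$ has moved from a nonzero value to 0.

So for $h=C'L$ with $C'$ large, the expected number of non-flat visits is at least 1 from any start. A visit then has probability at least $1/h$. By the Markov property, a non-flat state is visited within $L^4$ steps, except with probability $e^{-cL^2}$.

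Let $S=\{a:\mu(a)>L^{C_1}/l\}$, so $|S|\le lL^{-C_1}$. At most $CL^{4(n+1)}|S|$ states are reachable from $S$ within $L^4$ steps. Apply (7) and Cauchy–Schwarz to the non-flat ones, and sum over the time of the visit:
$$\mu(S)\le e^{-cL^2}+CL^4\big(L^{4(n+1)+6-C_1}\big)^{1/2}+CL^8/N .$$
For a large constant $C_1$ this gives
$$\mu\{a:\mu(a)>L^{C_1}/l\}\le1/L.\tag{8}$$
In particular, the entropy of $\mu$ is at least $L-O(\ln L)$.

Next consider the position. By (3), its Fourier coefficients satisfy
$$|\hat\mu(k)|\cdot\Big|1-\sum_sp_s\exp(2\pi ik\lg p_s)\Big|\le Ck/l\qquad(k\ge1).$$
For integers $j\ge0$ we have $|2^jp_0^k-1|\ge m^{-k}$. So $k\lg p_0$ is at distance at least $cm^{-k}$ from the integers, and the second factor is at least $cm^{-2k}$. The Erdős–Turán inequality bounds the discrepancy of a law on the circle by $C(1/K+\sum_{k\le K}|\hat\mu(k)|/k)$. With $K=\lfloor\frac14\log_ml\rfloor$ we get $\mu(y\in J)=|J|+O(1/L)$ for every interval $J$.

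Finally, apply (5), with cells cut at the ends of $J$, and then Pinsker's inequality. Put $\lambda=(\ln L)/L$. For every interval $J\subset[0,1)$ and residue $r$,
$$\Big|\mu(y\in J,\ a\equiv r\bmod m^i)-\frac{|J|}{m^i}\Big|\le C_i\big(\sqrt{\lambda|J|}+\lambda\big).\tag{9}$$

The inner sum in (2) equals $|e(a)|^2/(2l^2\ln2)+O(l^{-3})$. Letting $N\to\infty$ in (9), and using $\int_0^14^{-y}dy=3/(8\ln2)$, we obtain the time scale needed below:
$$\frac{2\Delta H}{\ln2}\sim\frac{\sigma^2}{l^2},\qquad\sigma^2=\frac{3V}{8\ln^32}.\tag{10}$$

### 3.5 Bound for the merging time

We now show that close particles merge exactly, and do so quickly.

Let $Q$ be the law under which the next symbol has probability $q_s(a)$, where $a$ is the lower particle of the pair. Since $\sum_s\hat G_sX'=X'$, the process $R$ is a martingale under $Q$. Its increments are $O(1/l)$, with variance at least $c/l^2$ at loud times. Over $t$ symbols, the relative entropy of the source with respect to $Q$ is $O(t/l^2)$. So their total variation distance is $O(\sqrt t/l)$.

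For $u\ge1/(2l)$, the convex function $((Cu-R)^+)^2$ gains at least $c/l^2$ in mean at each loud time with $R\le u$. It is bounded by $C^2u^2$, so
$$E_Q\,\#\{t\text{ loud}:R_t\le u\}\le Cl^2u^2.\tag{11}$$
By Fact 1, the expected time spent in $0<R\le u$ is then at most $Cl^2Lu^2$ for $u\le\rho_0$.

For $L^{-2/3}\le u\le\rho_0$ we need a better bound. Start with $R\in[u,2u]$ and run $N=\lceil l^2/L^6\rceil$ steps. Let $r^*$ maximize $|\varepsilon|$. Since $\lambda=o(u)$, formula (9) gives at least $cuN$ expected times with $y(b)<u/4$ and $b\equiv r^*\pmod m$.

Passing from the source to $Q$ costs probability $O(L^{-3})=o(u)$. By Doob's inequality, $R$ leaves $[u/2,4u]$ during these steps with probability $O(N/(lu)^2)=o(u)$. While it has not left, such a time has $y(a)\ge1-6u$: the two particles lie at opposite ends of $I$. Then
$$|e(b)|-|e(a)|\ge\big(2^{-u/4}-2^{6u-1}\big)|\varepsilon(r^*)|\ge c_0,$$
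so the time is loud.

Thus each time with $R\in[u,2u]$ is followed, within $N$ steps, by at least $cuN$ expected loud times with $R\le4u$. Each loud time is counted at most $N$ times. So by (11), the expected time spent in $[u,2u]$ is at most $Cl^2u$. Summing over dyadic $u$, we get for $1/(2l)\le\rho\le\rho_0$
$$E_Q\,\#\{t:0<R_t\le\rho\}\le Cl^2\omega(\rho),\qquad\omega(\rho)=\min(L\rho^2,\ \rho+L^{-1/3}).$$
The martingale $R$ exceeds $\rho$ with probability at most $R_0/\rho$. Returning to the source,
$$\Pr(R_t>0)\le\frac{R_0}\rho+\frac{Cl^2\omega(\rho)}t+\frac{C\sqrt t}l.\tag{12}$$

Now start particles from all states. Suppose the number of distinct particles lies in $(K/2,K]$, where $K$ exceeds a large constant. The gaps between consecutive particles sum to 1, so at least $K/4$ of them are at most $4/K$. By (12) with $\rho=32/K$, each of these closes with probability at least $1/2$ in a round of $Cl^2\omega(32/K)$ steps. A round therefore removes at least $K/8$ particles on average. So at most 8 rounds are needed, on average, to get down to $K/2$.

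Let $\tau_K$ be the first time with at most $K$ particles. Summing over dyadic scales gives, for large $K$,
$$E\tau_K\le Cl^2\big(1/K+L^{-1/3}\ln L\big).\tag{13}$$

## 4 Periodic tables: distant pairs and the limit law

### 4.1 Separating words

Call a pair $(a,b)$ *$k$-separated* if there are words $w,w'$ of the same type, of length at most $k$, with $G_wa=G_{w'}a$ and $G_wb\ne G_{w'}b$. These are the pairs controlled by (6). We show that almost all pairs with $\eta\le D\le1-\eta$ are separated, for a fixed $\eta>0$.

**Good states.** Cut the circle into equal cells of a small length $\theta\le\eta/10$. A word of length $j$ is *rich* for $a$ if, at times $0,\dots,j-1$, the particle from $a$ visits every combination of cell and residue mod $m$. Call $a$ *good* if a random word of length $j$ is rich for it with probability at least $2/3$.

A sufficiently long run of zeros takes any particle through all cells. So, except with exponentially small probability, a random word takes every particle through each cell at least $c_\theta j$ times. For a fixed word and a uniform start in $I$, Fact 3 shows that the residues become independent and uniform given the cells, as $l\to\infty$. Hence the states that are not good have density at most $C_\theta\exp(-c_\theta j)+o(1)$.

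Put $k=j^8$, and let $S$ be the set of states from which a state that is not good is reachable within $k$ steps. Its density is at most $C_\theta k^{n+1}\exp(-c_\theta j)+o(1)$. Apply Fact 3 to all words of length $j+k$. It shows that $S$ is a union of a bounded number of sets, each an interval intersected with a class mod $m^{j+k}$. So by (9), for every averaged law,
$$\mu(S)\le C_\theta k^{n+1}\exp(-c_\theta j)+o(1).\tag{14}$$

**Motion in every direction.** Put $M(a,w)=l\ln\frac{\hat G_wa}{a\,p(w)}$ and
$$W(w)=\big(M(a,w),\ M(b,w),\ \operatorname{type}(w)-|w|\,p\big).$$
The last component lies in the space of zero-sum vectors, with the norm of Section 3.1. The vector $W$ is additive along trajectories and has bounded increments.

Let $a,b$ be good, with $\eta/2\le D\le1-\eta/2$. Let $v=(\alpha,\alpha',\gamma)$ be a unit vector. For a random word of length $j$, formula (3) shows that $\langle v,W\rangle$ is, up to $O(j/l)$, the final value of a mean-zero martingale with variance
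$$E\sum_{t<j}|\alpha e(a_t)+\alpha'e(b_t)+\gamma|^2 .$$
With probability at least $1/3$ the word is rich for both states. For such a word, let $\zeta$ be the largest of the norms in this sum.

Take an arc of length $3\theta$ in the middle of $(0,1-D)$. At the times when $y(a_t)$ lies in this arc, $y(b_t)=y(a_t)+D+o(1)$, and each particle runs through all residues. Over these times the sets $\{\alpha e(a_t)\}$ and $\{\alpha'e(b_t)\}$ have diameters differing by at most $2\zeta$. Therefore
$$\big||\alpha|-2^{-D}|\alpha'|\big|\le C(\theta+\zeta).$$
An arc in the middle of $(1-D,1)$ gives in the same way
$$\big||\alpha|-2^{1-D}|\alpha'|\big|\le C(\theta+\zeta).$$
So $|\alpha|$, $|\alpha'|$ and then $|\gamma|$ are at most $C(\theta+\zeta)$. Since $v$ is a unit vector, $\zeta\ge c$ once $\theta$ is small.

Thus $\langle v,W\rangle$ has mean $o(1)$, second moment at least $c$, and absolute value at most $Cj$. It follows that some word of length $j$ has $\langle v,W\rangle\ge c/j$.

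**Steering.** Let $a,b\notin S$ and $\eta\le D\le1-\eta$. The preceding conclusion applies to every pair reachable within $k$ steps. We can therefore steer $W$ towards a target, one block of length $j$ at a time, as in Blackwell's approachability argument [12].

If the distance to the target is $\xi$, a suitable block makes its square at most $\xi^2-2c\xi/j+Cj^2$. So the distance falls by at least $c/(2j)$ per block until it is $O(j^3)$, and it then remains $O(j^3)$.

Steer once to $(0,j^5,0)$ and once to $(0,0,0)$, using words of equal length $O(j^7)$. Append $O(j^3)$ letters to each word to make the types equal. The two values of $M(a,\cdot)$ now differ by $O(j^3)$. By Fact 2, a common suffix of length $O(j^3\ln j)$ merges the two images of $a$.

After this suffix, the two values of $M(b,\cdot)$ differ by $j^5+O(j^3\ln j)$. For large $j$, and then large $l$, the two images of $b$ are therefore distinct, and the total length is at most $k$. Together with (14), this proves:

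**Fact 4.** *For all $\eta,\delta>0$ there is $k$ such that, for large $l$, every averaged law gives measure at most $\delta$ to the pairs with $\eta\le D\le1-\eta$ that are not $k$-separated.*

### 4.2 Independence of the rounding errors

Sum (6) over the finitely many pairs of words of length at most $k$. By Markov's inequality, the $k$-separated pairs with $\mu_a(b)>L^7/l$ have measure $o(1)$. Let $\Omega=\{\eta\le D\le1-\eta\}$. By (8) and Fact 4, outside a set of measure $o(1)$,
$$\mu(a,b)\le L^{C_1+7}/l^2\qquad\text{on }\Omega .$$
So if $\mu(\Omega)$ stays bounded below, the law $\mu(\cdot\mid\Omega)$ has entropy $(2-o(1))L$.

Apply (5) to this law with $d=2$ and $i=1$. After a random advance by $O(L)$ steps, the two residues are asymptotically uniform, independent of each other, and independent of the cells of any fixed partition.

This advance changes both $D$ and $\mu$ by $o(1)$. So the conclusion holds for $\mu$ itself, when tested against a continuous function $\psi(D)$ supported in $[2\eta,1-2\eta]$. If $\mu(\Omega)\to0$, such tests give $o(1)$ anyway.

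Every limit law of $(y(a),D)$ is stationary under the random rotation of the first coordinate. So in the limit $y(a)$ is uniform and independent of $D$.

A direct integration gives
$$\int_0^12^{-y}\,2^{-\{y+D\}}\,dy=\frac3{8\ln2}\,\varphi(D).$$
Hence, for every continuous $\psi$ with compact support in $(0,1)$,
$$\begin{aligned}E_\mu\big[\psi(D)\big(|e(a)|^2-|e(b)|^2\big)\big]&=o(1),\\E_\mu\big[\psi(D)\,|e(a)-e(b)|^2\big]&=2\sigma^2\ln^22\ E_\mu\big[\psi(D)(1-\beta\varphi(D))\big]+o(1).\end{aligned}\tag{15}$$

### 4.3 Diffusion of the gap

Let $\mathcal D$ be the diffusion on $[0,1]$, absorbed at both ends, with generator
$$\mathcal A=(1-\beta\varphi(z))\frac{d^2}{dz^2}.$$
Its coefficient is smooth and positive, since $\varphi\le1$. Measure time by $u=\sigma^2t/l^2$.

By (4), the rescaled gap processes are tight and have continuous limits. Let $f$ be smooth with compact support in $(0,1)$, and let $N=\lceil\delta l^2\rceil$ for a fixed $\delta>0$. Taylor's formula, (4) and (15) give, uniformly in the starting pair,
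$$E\Big[f(D_N)-f(D_0)-\frac{\sigma^2}{l^2}\sum_{t<N}\mathcal Af(D_t)\Big]=o(1).$$
By the Markov property, every limit solves the martingale problem for $\mathcal A$ inside $(0,1)$. For a smooth positive coefficient, the solution is unique up to the exit from any compact subinterval [13]. So the gap, stopped on leaving $(\eta,1-\eta)$, converges together with its exit time.

Now use (12) with $R_0\le\eta$, $\rho=\sqrt\eta$ and $t=\eta^{1/4}l^2$. A gap below $\eta$ becomes exactly 0 within this time, except with probability $O(\eta^{1/8})+o(1)$. For a gap above $1-\eta$, apply the same bound to the pair $(X',2X)$. Letting $\eta\to0$, we obtain:

**Fact 5.** *If $D_0\to z\in[0,1]$, the rescaled gap converges to $\mathcal D$ started at $z$, jointly with the time and the end of its exact absorption.*

### 4.4 The limit law

Start particles from all states, and let $D_i(t)$ be the gaps between consecutive particles. Let $\psi$ be either the indicator of $\{1\}$ or the function $(z-d)^+$ with $0<d<1$. We claim that, for $t\sim ul^2/\sigma^2$,
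$$E\sum_i\psi(D_i(t))\to\Psi(u):=\lim_{z\downarrow0}\frac{E_z\psi(\mathcal D_u)}z\tag{16}$$
at every continuity point $u>0$ of $\Psi$. Summing over gaps in this way follows [9, Section 4].

First, the limit defining $\Psi$ exists. For the indicator, the ratio is monotone in $z$, by the strong Markov property. For the other choice, let $k_v$ be the transition density of the killed diffusion with respect to $dz/(1-\beta\varphi(z))$. It is symmetric, so for $z<d$ Tanaka's formula gives
$$E_z(\mathcal D_u-d)^+=\int_0^uk_v(z,d)\,dv=E_d(z-\mathcal D_u)^+ .$$
Hence in this case $\Psi(u)=\Pr_d(\mathcal D_u=0)$.

To prove (16), mark $B$ starting particles with consecutive gaps at most $2/B$. By (4) and Doob's inequality, these gaps stay below $3/B$ until time $\delta l^2$, except with probability $O(B^3\delta)$. By (13), $\tau_K\le\delta l^2$ except with probability $O(1/(K\delta))+o(1)$.

Outside these events, at time $\tau_K$ there are at most $K$ gaps. Each is at most $3/B$, and they sum to 1. Apply Fact 5 to each of them; by compactness it holds uniformly in the starting pair. The function $E_z\psi(\mathcal D_u)$ is nondecreasing in $u$, which controls the time offset $\tau_K$. The sum in (16) is at most 1. Letting $l\to\infty$, $K\to\infty$, $\delta\to0$ and $B\to\infty$, in this order, proves (16).

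**All encoders.** All particles have merged exactly when one gap equals 1. So for the indicator, the left side of (16) is $\Pr(T\le t)$. The right side is the distribution function of the time $\Theta_\beta$ that $\mathcal D$, conditioned to end at 1, needs to travel from 0 to 1.

The Green function of $\mathcal D$ is $\min(z,x)(1-\max(z,x))/(1-\beta\varphi(x))$. Conditioning multiplies it by $x/z$. Letting $z\downarrow0$,
$$E\Theta_\beta=\int_0^1\frac{x(1-x)}{1-\beta\varphi(x)}\,dx .$$
For $\beta=0$, the sine series for the heat equation gives
$$\Pr(\Theta_0\le u)=1+2\sum_{k\ge1}(-1)^k\exp(-\pi^2k^2u).$$
A word containing a factor that merges all states also merges them. So $\Pr(T>t+t')\le\Pr(T>t)\Pr(T>t')$. Thus $T/l^2$ has uniformly exponential tails, and its moments converge.

**Two encoders.** Let $\lg(x'/x)\to d\in(0,1)$. By (1), $F_wx=F_wx'$ exactly when the image of $\hat G_{w^*}$ misses $(x,x']$ or misses $(x',2x]$. These two events are disjoint. The probability of each is nondecreasing in the length of $w$.

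Advance the particles by a uniformly random number of steps below $h$. Up to $O(h/l)$, this rotates all of them by one independent angle, whose law tends to the uniform law as $h\to\infty$. The angles for which they miss a given arc of length $d$ form at most $1/d$ arcs, of total length $\sum_i(D_i-d)^+$.

By (16) and monotonicity, the two probabilities therefore tend to $\Pr_d(\mathcal D_u=0)$ and $\Pr_{1-d}(\mathcal D_u=0)$. The latter equals $\Pr_d(\mathcal D_u=1)$, because $\varphi(z)=\varphi(1-z)$. Moments converge since $T(x,x')\le T$. Converting the time scale by (10), we have proved:

**Theorem 2.** *Assume (P), and let $l\to\infty$ through multiples of $m$. The following limits hold in distribution and for all moments.*

*(a) $\frac2{\ln2}\,\Delta H\cdot T\to\Theta_\beta$. In particular, $ET\sim l^2E\Theta_\beta/\sigma^2$ and*
$$\Delta H\cdot ET\to\frac{\ln2}2\int_0^1\frac{z(1-z)}{1-\beta\varphi(z)}\,dz\ \ge\ \frac{\ln2}{12},$$
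*with equality exactly for balanced patterns. For these, $\pi\sqrt{\Delta H\cdot T/\ln2}$ converges to Kolmogorov's distribution.*

*(b) If $x,x'\in I$ and $\lg(x'/x)\to d\in(0,1)$, then $\frac2{\ln2}\,\Delta H\cdot T(x,x')$ converges to the absorption time of $\mathcal D$ started at $d$. For balanced patterns,*
$$\Delta H\cdot ET(x,x')\to\frac{\ln2}4\,d(1-d).$$

### 4.5 Examples

All examples here assume (P).

**Precise initialization.** For a binary source $(1-p,p)$, the precise algorithm of [1] makes $x_1$ the integer nearest to $px$. This pattern is balanced, with $V=(1-m^{-2})/(12p(1-p))$. So
$$ET\sim\frac{16\ln^32}3\cdot\frac{p(1-p)}{1-m^{-2}}\ l^2 .$$
For $p=2/5$ the pattern is $01010$, and asymptotically $ET\approx0.444\,l^2$ and $\Delta H\approx0.130/l^2$.

**uABS.** Here $x_1=\lceil px\rceil$, which gives $\beta=3(m-1)/(4m-2)>0$. The biased part of the error costs compression, but it moves all particles in nearly the same way and does little to merge them.

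**Editing the input.** Replace one symbol $s$ by $s'$, where $p_s/p_{s'}$ is not a power of 2. The two encoders are then at distance $d=\{\lg(p_s/p_{s'})\}$, up to $O(1/l)$. For a balanced pattern they merge after asymptotically $\frac{\ln2}4\,d(1-d)/\Delta H$ symbols on average. All bits emitted after that coincide.

## 5 Conclusions

For the tables satisfying (P), the rounding errors that cause the compression loss also erase the memory of the encoder. As a result:

- the memory lasts of order $l^2$ symbols, and its product with $\Delta H$ has a limit law depending only on $\beta$;
- balanced patterns minimize the limiting mean of this product, at $\ln2/12$;
- by Theorem 1, no other ANS tables with vanishing loss can improve this value by more than a factor of $4.02$ for the same source.

The results have two limitations:

- Theorem 2 is asymptotic for a fixed pattern and gives no rate of convergence.
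- It does not cover even denominators, including the powers of 2 used in practice, or non-periodic keyed tables such as those tested in [2]. For these we have only the lower bound of Theorem 1.

It remains open whether precise tables give $\ln2/12$ for almost every real source, and what the best constant in Theorem 1 is.
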